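# A Short Convergence Proof for an Inertial Tseng Method for Split Problems in Banach Spaces, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract** Jude, Ugwunnadi and Ali proposed an inertial Tseng method for finding a common solution of a split common null point problem, a pseudomonotone variational inequality and finitely many fixed point problems in uniformly smooth, 2-uniformly convex Banach spaces. We give a short proof of their strong convergence theorem, based on one descent estimate and one scalar recursion. The theorem is false as printed, and we add four conditions. Three are implicit in the original argument: demiclosedness, resolvent parameters bounded away from zero, and a rule for the operator index. The fourth is that the inertial bound is less than 1, or that the inertial safeguard holds in the dual norm; it is automatic in Hilbert spaces. Examples show that none of the four can be deleted.

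**Keywords** Variational inequality, split common null point problem, Tseng's method, Halpern iteration, Banach spaces

**MSC(2010)** 47H05, 47H09, 47H10, 47J25.

## 1. Introduction

Consider a nonempty closed convex subset $C$ of a real Banach space $E$ and an operator $F:E\to E^*$. The *variational inequality problem* asks for $x\in C$ with
$$\langle y-x,Fx\rangle\ge0\qquad\forall\,y\in C. \tag{1.1}$$
We write $VI(C,F)$ for its solution set. Korpelevich's extragradient method [14] solves monotone Lipschitz problems with two projections per iteration. In Hilbert space, Tseng's method [22] needs only one:
$$y_n=P_C(x_n-\lambda Fx_n),\qquad x_{n+1}=y_n-\lambda(Fy_n-Fx_n).$$
For its extension to pseudomonotone operators, see [6].

Given maximal monotone operators $A_i,B_i$ and a bounded linear operator $L$, the *split common null point problem* asks for $x$ with
$$0\in A_ix,\qquad 0\in B_iLx\qquad(1\le i\le N). \tag{1.2}$$
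Byrne et al. [8] introduced it as an extension of the split feasibility problem [9], and Takahashi [21] studied it in Banach spaces. Self-adaptive step sizes for split feasibility were developed by López et al. [15].

Jude, Ugwunnadi and Ali [13] combined these methods with an inertial step, a fixed point step and Halpern's anchoring [11]. Their Theorem 3.1 asserts strong convergence to the generalized projection of the anchor onto the common solution set. Its proof, the only one we know, takes about eighty numbered formulas. It treats two cases by the lemmas of Xu [25] and Maingé [16], and it imports a weak cluster point lemma from [17].

The closest general result is that of Aoyama, Kimura and Kohsaka [3, Theorem 4.1] on Halpern iterations of strongly relatively nonexpansive sequences; see also [18]. It has no inertial term, and it also rests on the lemmas of Xu and Maingé. The usual way to shorten such proofs is a scalar lemma of Saejung and Yotkaew [19] or He and Yang [12], with the inertia treated as an error negligible against the Halpern weight. In the present setting the algorithm does not guarantee that the error is so small, because the duality mapping need not be Lipschitz. This leaves two questions.

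1. Under which hypotheses is the theorem of [13] true?
2. Does it have a short, direct proof?

Theorem 3.1 below proves the conclusion of [13] for the same algorithm and spaces, under the additional conditions (C1)–(C4) summarized in the abstract. Section 4 shows that the conclusion can fail when any one of them is removed. Three devices make the proof short.

* One exact identity handles all three averaging steps. It replaces Alber's functional $V$ and the gauge function inequality for uniformly convex spaces.
* A maximum of two quantities turns the inertial recursion into a first-order recursion with no error term, when the inertial bound is less than 1.
* An elementary scalar lemma finishes the proof, without the lemmas of Xu and Maingé and without cases according to monotonicity.

We quote only standard facts on duality mappings, projections and resolvents. No lemma proved in [13] or [17] is used.

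## 2. Preliminaries

Let $E$ be a uniformly smooth, 2-uniformly convex real Banach space. Then $E$ is reflexive, and its normalized duality mapping $J:E\to E^*$ is a norm-preserving bijection that is uniformly continuous on bounded sets [10]. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The function $\phi(\cdot,y)$ is weakly lower semicontinuous. By [24] there are $\tau,\kappa>0$ such that
$$\tau^{-1}\|x-y\|^2\le\phi(x,y)\le2\kappa^2\|Jx-Jy\|^2 . \tag{2.1}$$
The second inequality is the 2-uniform smoothness inequality of $E^*$, so these are the constants of [13]. In particular, $J^{-1}$ is Lipschitz.

For a nonempty closed convex set $C$, the generalized projection $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$. It satisfies [1]
$$\langle y-\Pi_Cx,\ J\Pi_Cx-Jx\rangle\ge0\qquad\forall\,y\in C. \tag{2.2}$$

Let $A:E\to2^{E^*}$ be maximal monotone and $\lambda>0$. The generalized resolvent $\Psi^A_\lambda$ and the metric resolvent $Q^A_\lambda$ are the single-valued maps on $E$ determined by (see [7, 21])
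$$\lambda^{-1}(Jx-J\Psi_\lambda^Ax)\in A\Psi^A_\lambda x,\qquad \lambda^{-1}J(x-Q^A_\lambda x)\in AQ^A_\lambda x. \tag{2.3}$$
By maximality, $0\in Aq$ if and only if $\langle y-q,y^*\rangle\ge0$ whenever $y^*\in Ay$. Passing to the limit in the monotonicity inequality therefore gives
$$q_n\rightharpoonup q,\quad q_n^*\in Aq_n,\quad \|q_n^*\|\to0\quad\Longrightarrow\quad0\in Aq. \tag{2.4}$$

**Definition 2.1.** Let $T:E\to E$ and $F:E\to E^*$.

1. $T$ is *quasi-$\phi$-nonexpansive* if $\operatorname{Fix}T\ne\emptyset$ and $\phi(p,Tx)\le\phi(p,x)$ for all $p\in\operatorname{Fix}T$ and $x\in E$.
2. $I-T$ is *demiclosed at zero* if $q_n\rightharpoonup q$ and $q_n-Tq_n\to0$ imply $Tq=q$.
3. $F$ is *pseudomonotone* if $\langle y-x,Fx\rangle\ge0$ implies $\langle y-x,Fy\rangle\ge0$.

The identities in the first lemma are familiar for Bregman distances; for (2.7), compare [4].

**Lemma 2.1.** *For all $p,x,y\in E$,*
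$$\phi(p,y)=\phi(p,x)-\phi(y,x)-2\langle y-p,Jx-Jy\rangle, \tag{2.5}$$
$$\phi(p,y)\le\phi(p,x)-2\langle x-p,Jx-Jy\rangle+2\kappa^2\|Jx-Jy\|^2. \tag{2.6}$$
*If $Jy=\sum_j\beta_jJx_j$ is a finite sum with $\sum_j\beta_j=1$, then*
$$\phi(p,y)=\sum_j\beta_j\,[\phi(p,x_j)-\phi(y,x_j)]. \tag{2.7}$$

**Proof.** Expanding $\phi$ gives (2.5). Exchanging $x$ and $y$ in (2.5) and using (2.1) gives (2.6). The right side of (2.7) equals $\|p\|^2-\|y\|^2-2\langle p-y,Jy\rangle=\phi(p,y)$. □

Statements like the next one are usually proved by perturbing the test point with a normalized vector depending on $Fy_n$; see [6, 17, 23]. One fixed intermediate point is enough.

**Lemma 2.2.** *Let $F$ be pseudomonotone and weakly sequentially continuous, and let $C$ be closed and convex. Suppose that $y_n\in C$, $y_n\rightharpoonup q$, and $\liminf_n\langle y-y_n,Fy_n\rangle\ge0$ for every $y\in C$. Then $q\in VI(C,F)$.*

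**Proof.** We have $q\in C$. Suppose that $\langle y-q,Fq\rangle<0$ for some $y\in C$. For small $s\in(0,1)$, the point $z=q+s(y-q)$ satisfies $\langle z-q,Fz\rangle<0$. For large $n$ we then have $\langle z-y_n,Fz\rangle<0$, and so $\langle z-y_n,Fy_n\rangle<0$ by pseudomonotonicity. Hence
$$\langle y-y_n,Fy_n\rangle<\langle y-z,Fy_n\rangle\longrightarrow(1-s)\langle y-q,Fq\rangle<0,$$
a contradiction. □

For $P=0$, the last lemma is a variant of those in [12, 19]; see also [5, Lemma 3.1]. We need it for several consecutive steps.

**Lemma 2.3.** *Let $m_n,d_n\ge0$, let $\{b_n\}$ be bounded above, and let $\sigma_n\in(0,1)$ satisfy $\sigma_n\to0$ and $\sum\sigma_n=\infty$. Suppose that, for all large $n$,*
$$m_{n+1}\le(1-\sigma_n)m_n+\sigma_nb_n-d_n .$$
*Suppose also that, for some integer $P\ge0$, we have $\limsup b_n\le0$ along every subsequence on which $d_n+\dots+d_{n+P}\to0$. Then $m_n\to0$.*

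**Proof.** Let $K>0$ be an upper bound for $b_n$, and fix $\eta>0$. By hypothesis there is $\delta>0$ such that every large $n$ satisfies $b_n\le\eta$ or $d_n+\dots+d_{n+P}\ge\delta$. Put $\pi_n=\prod_{k<n}(1-\sigma_k)$ and $\xi_n=(m_n-\eta)/\pi_n$. Then $\pi_n\downarrow0$, $\pi_{n+1}/\pi_n\to1$, and
$$\xi_{n+1}-\xi_n\le\frac{\sigma_n(b_n-\eta)-d_n}{\pi_{n+1}} .$$
If $b_n\le\eta$, this gives $\xi_{n+1}\le\xi_n$. Otherwise, summing $P+1$ of these inequalities gives $\xi_{n+P+1}-\xi_n\le(o(1)-\delta)/\pi_n\le0$ for large $n$.

Thus $\xi_n$ is nonincreasing along a sequence of indices with gaps at most $P+1$. Along that sequence, $m_n=\eta+\pi_n\xi_n$ has upper limit at most $\eta$. Since $m_{n+1}\le m_n+K\sigma_n$, the same bound holds for the whole sequence. Let $\eta\downarrow0$. □

## 3. Main results

We first recall the setting of [13]. Write $J$ and $J_2$ for the duality mappings of $E_1$ and $E_2$. The symbols $\phi,\tau,\kappa$ refer to $E_1$.

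**Assumption A**

* **(A1)** $E_1,E_2$ are uniformly smooth, 2-uniformly convex real Banach spaces, and $C\subset E_1$ is nonempty, closed and convex. The operators $A_i:E_1\to2^{E_1^*}$ and $B_i:E_2\to2^{E_2^*}$, $1\le i\le N$, are maximal monotone. The operator $L:E_1\to E_2$ is bounded, linear and nonzero.
* **(A2)** $F:E_1\to E_1^*$ is pseudomonotone, $\ell$-Lipschitz and weakly sequentially continuous.
* **(A3)** $T_1,\dots,T_M:E_1\to E_1$ are quasi-$\phi$-nonexpansive. We put $T_0=I$.
* **(A4)** The set $\Gamma$ of common fixed points of the $T_j$ that solve (1.1) and (1.2) is nonempty.

**Condition B**

* **(B1)** $\beta_{n,j}\in(0,1)$, $\sum_{j=0}^M\beta_{n,j}=1$, and $\liminf_n\beta_{n,0}\beta_{n,j}>0$ for $1\le j\le M$.
* **(B2)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

We have read "quasi nonexpansive", the signs in the definition of pseudomonotonicity, and the range of the sum in (B1) as they are used in the proofs of [13].

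**Algorithm 3.1** (Algorithm 3 of [13]). Take $x_0,x_1,u\in E_1$, numbers $\lambda_1,\theta>0$ and $0<\mu<1/(\kappa\sqrt{2\tau})$, and $\rho_n>0$ with $\rho_n/\alpha_n\to0$. Let $\epsilon=1/(3\kappa^2\|L\|^2)$; any smaller positive number also works. For $n\ge1$, proceed as follows.

**Step 1.** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\rho_n$.

**Step 2.** $Ju_n=(1-\theta_n)Jx_n+\theta_nJx_{n-1}$.

**Step 3.** With resolvent parameters $\lambda_{i,n},\mu_{i,n}>0$, put
$$r_n=(I-Q^{B_i}_{\lambda_{i,n}})Lu_n,\quad g_n=L^*J_2r_n,\quad Jv_n=Ju_n-\gamma_ng_n,\quad t_n=\Psi^{A_i}_{\mu_{i,n}}v_n .$$
If $r_n=0$, the value of $\gamma_n$ is immaterial. Otherwise it is chosen so that
$$\epsilon\le\gamma_n\le\frac{\|r_n\|^2}{\kappa^2\|g_n\|^2}-\epsilon. \tag{3.1}$$

**Step 4.** $y_n=\Pi_CJ^{-1}(Jt_n-\lambda_nFt_n)$.

**Step 5.** $Jz_n=Jy_n-\lambda_n(Fy_n-Ft_n)$.

**Step 6.** $Jw_n=\sum_{j=0}^M\beta_{n,j}JT_jz_n$.

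**Step 7.** $Jx_{n+1}=\alpha_nJu+(1-\alpha_n)Jw_n$. Put
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\|y_n-t_n\|}{\|Fy_n-Ft_n\|}\Big\},$$
with $\lambda_{n+1}=\lambda_n$ if $Fy_n=Ft_n$.

The index $i$ in Step 3 is not specified in [13]. Call $i$ *active at time $n$* if Step 3 with that index produces $t_n$. The quantities $r_n,g_n,\gamma_n,v_n$ always refer to an active index, which we suppress.

**Condition C**

* **(C1)** Each $I-T_j$ is demiclosed at zero.
* **(C2)** $\inf_{i,n}\lambda_{i,n}>0$ and $\inf_{i,n}\mu_{i,n}>0$.
* **(C3)** Either (a) every index is active at every time, in which case we put $P=1$; or (b) for some $P$, every index is active at least once in any $P$ consecutive times, and $\{\gamma_n\}$ is bounded.
* **(C4)** Either $\theta<1$, or $\theta_n\|Jx_n-Jx_{n-1}\|/\alpha_n\to0$.

**Remark 3.1.** The argument following (3.74) in [13] uses (C1), (C2) and (C3)(a). The last is automatic for $N=1$ but restrictive for $N>1$. We therefore also cover (b), which lets the operators be used one at a time in cyclic order with capped step sizes. We do not know whether the cap is needed in (b); none is assumed in (a). Condition (C4) is discussed in Example 4.1.

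The set $\Gamma$ is closed and convex, so $\Pi_\Gamma u$ exists. Indeed, $\operatorname{Fix}T_j$ consists of those $p$ with $\phi(p,T_jx)\le\phi(p,x)$ for all $x$ (take $x=p$). Likewise, $VI(C,F)$ consists of those $p\in C$ with $\langle y-p,Fy\rangle\ge0$ for all $y\in C$ (let $y\to p$ along segments). These inequalities, and those describing null points before (2.4), are continuous and affine in $p$.

From now on, put
$$p=\Pi_\Gamma u,\qquad d_n=\phi(p,u_n)-\phi(p,w_n)+\phi(x_{n+1},w_n).$$
The first lemma shows that $d_n$ controls every residual. Its estimates for the split step and the Tseng step are the standard ones; compare [13, 20].

**Lemma 3.1.** *Under Assumption A and Condition B, $\lambda_n$ decreases to a positive limit. Moreover, there is $c>0$ such that, for all large $n$ and every active index,*
$$d_n\ge c\Big(\|g_n\|^2+\|t_n-v_n\|^2+\|y_n-t_n\|^2+\sum_{j=0}^M\|w_n-T_jz_n\|^2+\|x_{n+1}-w_n\|^2\Big). \tag{3.2}$$

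**Proof.** The sequence $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/\ell\}$, which proves the first claim.

*Step 3.* By (2.3) and the monotonicity of $B_i$, we have $\langle Lu_n-r_n-Lp,J_2r_n\rangle\ge0$. That is,
$$\|r_n\|^2\le\langle u_n-p,g_n\rangle. \tag{3.3}$$
In particular, $g_n\ne0$ when $r_n\neq0$. Now (2.6) and (3.1) give
$$\phi(p,u_n)-\phi(p,v_n)\ge2\gamma_n\big(\|r_n\|^2-\kappa^2\gamma_n\|g_n\|^2\big)\ge2\kappa^2\epsilon^2\|g_n\|^2. \tag{3.4}$$
The monotonicity of $A_i$ gives $\langle t_n-p,Jv_n-Jt_n\rangle\ge0$. Hence, by (2.5),
$$\phi(p,v_n)-\phi(p,t_n)\ge\phi(t_n,v_n). \tag{3.5}$$

*Steps 4 and 5.* Since $Jy_n+\lambda_nFt_n=Jz_n+\lambda_nFy_n$, inequality (2.2) reads
$$\langle y-y_n,Jt_n-Jz_n\rangle\le\lambda_n\langle y-y_n,Fy_n\rangle\qquad\forall\,y\in C. \tag{3.6}$$
For $y=p$, the right side is nonpositive by pseudomonotonicity. Apply (2.5) to the pair $(t_n,y_n)$ and (2.6) to the pair $(y_n,z_n)$. Using $\lambda_{n+1}\|Fy_n-Ft_n\|\le\mu\|y_n-t_n\|$, we obtain
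$$\begin{aligned}\phi(p,t_n)-\phi(p,z_n)&\ge\phi(y_n,t_n)+2\langle y_n-p,Jt_n-Jz_n\rangle-2\kappa^2\lambda_n^2\|Fy_n-Ft_n\|^2\\&\ge\big(\tau^{-1}-2\kappa^2\mu^2\lambda_n^2/\lambda_{n+1}^2\big)\|y_n-t_n\|^2 .\end{aligned} \tag{3.7}$$
The last coefficient tends to $\tau^{-1}-2\kappa^2\mu^2>0$.

*Step 6.* By (2.7) and (A3),
$$\phi(p,z_n)-\phi(p,w_n)\ge\sum_{j=0}^M\beta_{n,j}\,\phi(w_n,T_jz_n). \tag{3.8}$$
Each weight has positive lower limit by (B1).

Adding (3.4), (3.5), (3.7) and (3.8), and using (2.1), gives (3.2). □

The next lemma plays the part of condition (Z) in [3].

**Lemma 3.2.** *Assume A, B and (C1)–(C3), and suppose that $\{x_n\}$ is bounded. If $d_n+\dots+d_{n+P}\to0$ and $x_{n+1}\rightharpoonup q$ along a subsequence, then $q\in\Gamma$.*

**Proof.** By Step 1, one of $\theta_n$ and $\|x_n-x_{n-1}\|$ is at most $\sqrt{\rho_n}$. Since $J$ is bounded and uniformly continuous on bounded sets, $\theta_n\|Jx_n-Jx_{n-1}\|\to0$. Thus $u_n-x_n\to0$.

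Now take limits along the subsequence, with $n\le k\le n+P$. By (3.2) and (3.3), $g_k\to0$ and $r_k\to0$. Also $y_k-t_k\to0$, so Step 5 and (2.1) give $z_k-y_k\to0$. Together with (3.2), this shows that
$$v_k,\ t_k,\ y_k,\ z_k,\ T_jz_k\quad\text{all differ from }x_{k+1}\text{ by }o(1)\text{ in norm}. \tag{3.9}$$
These points are bounded, so the same holds for their images under $J$.

Take $k=n$. Then (C1) gives $T_jq=q$ for every $j$. The left side of (3.6) tends to zero and $\inf\lambda_n>0$, so Lemma 2.2 gives $q\in VI(C,F)$.

Finally, fix $i$. We can choose times $k,l\in[n,n+P]$ at which $i$ is active, such that $t_k\rightharpoonup q$ and $u_l\rightharpoonup q$. Under (C3)(a), take $k=n$ and $l=n+1$. Under (C3)(b), $\gamma_kg_k\to0$ gives $v_k-u_k\to0$, and hence $x_{k+1}-x_k\to0$ throughout the interval, so any active time serves for both. By (2.3),
$$\mu_{i,k}^{-1}(Jv_k-Jt_k)\in A_it_k,\qquad\lambda_{i,l}^{-1}J_2r_l\in B_i(Lu_l-r_l).$$
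Both left sides tend to zero by (C2), and $Lu_l-r_l\rightharpoonup Lq$. Hence (2.4) gives $0\in A_iq$ and $0\in B_iLq$. □

**Theorem 3.1.** *Under Assumption A and Conditions B and C, the sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $\Pi_\Gamma u$.*

**Proof.** Put $a_n=\phi(p,x_n)$ and $b_n=\phi(p,u)-\phi(x_{n+1},u)$. Let $n$ be so large that $d_n\ge0$ and $\alpha_n\le\frac12$. Identity (2.7), applied to Step 7, says that
$$a_{n+1}=(1-\alpha_n)\big(\phi(p,u_n)-d_n\big)+\alpha_nb_n. \tag{3.10}$$

Suppose that $\theta<1$, and define
$$m_n=\max\{a_n,\ (1-\theta)a_n+\theta a_{n-1}\}.$$
Since $0\le\theta_n\le\theta$, identity (2.7) gives $\phi(p,u_n)\le(1-\theta_n)a_n+\theta_na_{n-1}\le m_n$. By definition, $m_{n+1}=s_na_{n+1}+(1-s_n)a_n$ for some $s_n\in\{1,1-\theta\}$. Insert (3.10), use $a_n\le m_n$, and put $\sigma_n=s_n\alpha_n$. This yields
$$m_{n+1}\le(1-\sigma_n)m_n+\sigma_nb_n-\tfrac{1-\theta}{2}\,d_n, \tag{3.11}$$
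where $\sigma_n\to0$ and $\sum\sigma_n=\infty$. Since $b_n\le\phi(p,u)$, we have $m_{n+1}\le\max\{m_n,\phi(p,u)\}$. So $\{x_n\}$ is bounded.

Consider a subsequence on which $d_n+\dots+d_{n+P}\to0$. Refine it so that $b_n$ tends to its upper limit along that subsequence and $x_{n+1}\rightharpoonup q$. By Lemma 3.2, $q\in\Gamma$. Weak lower semicontinuity and the minimality of $p$ give
$$\lim b_n\le\phi(p,u)-\phi(q,u)\le0 .$$
Lemma 2.3 now yields $m_n\to0$, and $x_n\to p$ by (2.1).

Under the other alternative in (C4), the maximum is not needed. Since $\|Ju_n-Jx_n\|=o(\alpha_n)$ and $2\|x_n-p\|\le1+\tau a_n$, inequality (2.6) gives $\phi(p,u_n)\le a_n+\alpha_n\zeta_n(1+a_n)$ with $0\le\zeta_n\to0$. By (3.10),
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\big(b_n+\zeta_n(1+a_n)\big)-\tfrac12d_n .$$
Once $\zeta_n\le\frac12$, this implies $a_{n+1}\le\max\{a_n,2\phi(p,u)+1\}$. Hence $\{x_n\}$ is bounded and $\zeta_n(1+a_n)\to0$. The preceding paragraph then applies with $m_n=a_n$ and $\sigma_n=\alpha_n$. □

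The two corollaries of [13] follow, with the corresponding corrections.

**Corollary 3.1.** *Theorem 3.1 remains true if (A2) is replaced by the assumption that $F$ is monotone and Lipschitz.*

**Proof.** Weak continuity was used only in Lemma 2.2. The point $z\in C$ in that proof exists by norm continuity. Monotonicity then gives the contradiction directly:
$$\langle z-y_n,Fy_n\rangle\le\langle z-y_n,Fz\rangle\to\langle z-q,Fz\rangle<0.\qquad\square$$

**Corollary 3.2.** *Let $E_1$ be a Hilbert space, and assume A, B and (C1)–(C3). Then, for every $\theta>0$, the sequence $\{x_n\}$ converges strongly to the metric projection of $u$ onto $\Gamma$.*

**Proof.** Here $J=I$, so Step 1 gives the second alternative in (C4). □

## 4. Illustrative examples

Each example satisfies Assumption A, Condition B and three of (C1)–(C4), yet $x_n\not\to\Pi_\Gamma u$. Unless stated otherwise, we take
$$E_1=E_2=C,\quad N=M=1,\quad L=T_1=I,\quad F=A_i=B_i=0,\quad\beta_{n,0}=\beta_{n,1}=\tfrac12,$$
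with all resolvent parameters equal to 1.

**Example 4.1** (Condition (C4)). Fix any $\theta\ge1$. Let $E_1$ be $\mathbb R^2$ with the $\ell_{4/3}$ norm, which is uniformly smooth and 2-uniformly convex. Then $\Gamma=E_1$, $w_n=u_n$, and
$$h(s):=J^{-1}(1,s)=(1+s^4)^{-1/2}(1,s^3).$$
For $|s|\le1$ we have $\|h(s)-h(0)\|\le\frac12s^4+|s|^3\le2|s|^3$. Take $u=h(1)$ and, for $k\ge0$,
$$\alpha_{2k}=\frac1{k+2},\quad\alpha_{2k+1}=\frac1{(k+2)^2},\quad\theta_{2k}=0,\quad\theta_{2k+1}=1,\quad\rho_{2k}=\rho_{2k+1}=\frac2{(k+1)^3}.$$
Then (B2) holds and $\rho_n/\alpha_n\to0$. We claim that
$$x_{2k}=h\Big(-\frac1{k+1}\Big),\qquad x_{2k+1}=h(0)$$
is an orbit of the algorithm. Step 1 holds because $\|x_{2k+1}-x_{2k}\|\le\rho_{2k+1}$. Step 2 gives $u_{2k}=u_{2k+1}=x_{2k}$. Step 7 reduces to the identities
$$\alpha_{2k}-\frac{1-\alpha_{2k}}{k+1}=0,\qquad\alpha_{2k+1}-\frac{1-\alpha_{2k+1}}{k+1}=-\frac1{k+2}.$$
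Thus $x_n\to h(0)\ne u=\Pi_\Gamma u$.

With the safeguard of Step 1 alone, the range $\theta<1$ is therefore sharp. The gap in [13] lies in the use of Xu's lemma after (3.78). There the inertial error is known only to tend to zero, whereas the lemma needs it to be summable or $o(\alpha_n)$.

**Example 4.2** (Conditions (C1)–(C3)). Let $E_1=\mathbb R$, with $\tau=1$ and $\kappa^2=\frac12$. Take $\theta=\frac12$, $\theta_n=0$ and any $\{\alpha_n\}$ satisfying (B2). In each case below, $\Gamma=\{0\}$.

1. *Without (C1).* Let $T_1x=1$ for $x>1$ and $T_1x=0$ otherwise. This map is quasi-nonexpansive. If $u=x_0=x_1=2$, then $x_n>1$ for all $n$, by induction.
2. *Without (C2).* Let $u=x_0=x_1=1$. Take either $A_1=I$ and $\mu_{1,n}=2^{-n}$, or $B_1=I$, $\lambda_{1,n}=2^{-n}$ and $\gamma_n=1$. In both cases $1\ge x_{n+1}\ge w_n=x_n/(1+2^{-n})$, so $x_n\ge e^{-1}$.
3. *Without (C3).* Let $N=2$ and $A_2=I$, and always use $i=1$. If $u=x_0=x_1=1$, then $x_n=1$ for all $n$.

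## 5. Conclusion

Under Assumption A and Conditions B and C, the strong convergence of the method of [13] follows from the descent estimate (3.2), the identity (3.10) and an elementary scalar lemma. The proof covers finite families of operators, both self-adaptive step sizes, and cyclic control with bounded split step sizes. None of (C1)–(C4) can be deleted, so the theorem of [13] does not hold under its printed hypotheses alone.
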